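# Strictly Dominated Policies Can Take Over in Finite-state Mean Field Games with Discounted Payoffs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In static population games, monotone imitation eliminates every strategy that is strictly dominated by another. We show that this guarantee is lost in the evolutionary model of Pedroso, Agazzi, Heemels and Salazar, where players compare policies by their discounted payoffs from the current individual state. Our main result covers every revision protocol of that model whose rates are locally bounded and whose flows are Lipschitz, vanish at zero payoffs, and favor the better group when payoffs take two values. This includes all imitative, excess payoff and pairwise comparison protocols. For each such protocol on at least three policies and each discount factor, we construct a dominance solvable game in which, from an open set of initial conditions, all but an arbitrarily small fraction of a class uses a strictly dominated policy forever. Under any imitative protocol on at least four policies, all undominated policies of a class can go extinct. Under the replicator protocol, suitable rewards let a dominated policy survive for almost every transition kernel with at least two states and three actions at some state. Our games have Lipschitz rewards and irreducible kernels, and contain two auxiliary classes that make payoffs oscillate.

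## I. Introduction

Evolutionary game theory asks how much rationality emerges from simple revision rules. Convergence to equilibrium cannot be expected in all games. A more modest requirement is that the population abandon a choice that is worse than another in every circumstance. In static games, imitative dynamics meet this requirement whether or not they converge. They eliminate strictly dominated strategies iteratively, and hence find the solution of every dominance solvable game [1]–[3].

Other static dynamics do not. Following Berger and Hofbauer [4], Hofbauer and Sandholm [5] proved that dominated strategies survive in some game under every dynamic satisfying continuity, positive correlation, Nash stationarity and innovation. The last two conditions exclude imitation. Dominated strategies can also survive if imitation is modified, through a bias toward rare or frequent strategies [6], payoff shocks [7], or a Bayesian variant of the replicator dynamics [8]. Ordinary monotone imitation remains the standard evolutionary justification for deleting dominated strategies.

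Evolutionary models have recently been developed for games in which each player controls an individual state [9], [10]. In the discounted model of Pedroso, Agazzi, Heemels and Salazar [10], a revising player compares deterministic policies by their payoffs from the state that the player currently occupies. That paper relates rest points to mixed stationary Nash equilibria (MSNE) and proves local stability of strict MSNE. It also points out that state-dependent comparisons make revision flows asymmetric. It does not address trajectories that fail to converge.

> We show that comparing discounted payoffs from the current state removes the exception that imitation enjoys in static games. Under mild regularity and responsiveness conditions, no revision protocol respects strict dominance in all games.

The paper makes three contributions. First, we prove this impossibility result without assuming innovation or Nash stationarity, and with the dominated policy holding almost all the mass of its class (Theorem 1). Second, we show that under every imitative protocol on at least four policies, the dominated policies can be the only survivors (Theorem 2). Third, we show for the replicator protocol that special kernels are not needed. Any two actions with different transitions produce a failure, given a third action at the same state and a nondegeneracy condition (Theorem 3). Identical transitions never do (Proposition 1).

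Two ideas are borrowed. Making a strategy survive as an exact twin of another and then lowering its payoff is the method of [4], [5], and oscillating payoffs are also exploited in [6]. The advantage of a refuge in a fluctuating environment is familiar from models of dormancy and dispersal [11]–[13]. Here the refuge is created by discounting, which hides payoff differences from players who are far from their next decision.

### A. Notation

The indicator vector of a set $B$ is $\mathbf 1_B$, and $e_j:=\mathbf 1_{\{j\}}$. We write $\sigma[B]:=\sum_{j\in B}\sigma_j$, $|\sigma|:=\sum_j\sigma_j$ and $[z]_+:=\max\{z,0\}$. The entrywise product of $\theta$ and $x$ is $\theta x$. Open sets and Lebesgue measure are relative to the simplex, or product of simplices, under consideration. The measure is normalized to one.

## II. Model

We recall the mean field model of [10].

### A. Mean Field Game

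There are finitely many classes of players. Class $c$ has a mass $m^c>0$, finite state and action sets, a transition kernel $\phi^c(\cdot|s,a)$ and a decision rate $R^c>0$. A policy $u$ assigns an available action $u(s)$ to each state $s$. The mass of class $c$ in state $s$ using $u$ is $\mu^c[s,u]$, and $X$ is the set of all distributions $\mu$.

The single-stage reward $r^c(s,a,\mu_{\mathcal S\times\mathcal A})$ depends on the state-action distribution induced by $\mu$. For a discount factor $\beta\in(0,1)$, the payoff of $u$ from $s$ is

$$F^{c,s}_u(\mu):=\mathbb E\Big[\sum_{k\ge0}\beta^k r^c(s_k,u(s_k),\mu_{\mathcal S\times\mathcal A})\,\Big|\,s_0=s\Big].$$

As in [14], we index the sum so that the first reward is collected in the current state. We omit the class index when it is clear.

### B. Evolutionary Decision Model

A player in state $s$ switches from $u$ to $v$ at rate $\rho_{uv}(F^s(\mu),\mu[s,\cdot])\ge0$, where $\rho$ is the revision protocol of the class. The net flow into $u$ is

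$$V_u(F,\sigma):=\sum_v\sigma_v\rho_{vu}(F,\sigma)-\sigma_u\sum_v\rho_{uv}(F,\sigma),$$

and the evolutionary dynamics are

$$\dot\mu[s,u]=R\Big(\sum_{s'}\phi(s|s',u(s'))\mu[s',u]-\mu[s,u]\Big)+V_u(F^s(\mu),\mu[s,\cdot]).\tag{1}$$

**Definition 1 (Imitative).** A protocol is *imitative* if $\rho_{uv}=\iota_{uv}(F,\sigma)\sigma_v/|\sigma|$ (zero at $\sigma=0$), where $\iota$ is Lipschitz and the net rates $g_{ku}:=\iota_{ku}-\iota_{uk}$ satisfy

$$F_v\ge F_u\iff g_{kv}(F,\sigma)\ge g_{ku}(F,\sigma)$$

for all $k,u,v,F,\sigma$. The *replicator protocol* is the case $\iota_{uv}=[F_v-F_u]_+$.

For an imitative protocol,

$$V_u=\sigma_uG_u,\qquad G_u:=\sum_k\frac{\sigma_k}{|\sigma|}\,g_{ku},\qquad\sum_u\sigma_uG_u=0.\tag{2}$$

We write $G^s_u$ for the growth rate in state $s$. For the replicator protocol, $G^s_u=F^s_u-\bar F^s$, where $\bar F^s$ is the average payoff of the players in $s$.

### C. Assumptions

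All games in this paper, including those we construct, satisfy the following conditions from [10].

**Assumption 1.** Rewards are Lipschitz, and every policy induces an irreducible chain on the states of its class.

The revision clock rate of [10] does not enter (1), and we take it large enough to bound the switch rates. Our main result applies to the following protocols.

**Definition 2 (Responsive).** A protocol is *responsive* if, on bounded sets, $\rho$ is bounded and $V$ is Lipschitz, and:

1. $V(0,\sigma)=0$ for all $\sigma$;
2. $\sum_{u\in B}V_u(\lambda\mathbf 1_B,\sigma)>0$ whenever $0<\lambda\le1$ and $0<\sigma[B]<|\sigma|$.

The second condition says that if some policies pay $\lambda$, the others pay nothing, and both kinds are present, then the first kind gains mass.

The three families of [10] are responsive. Their flows are Lipschitz by the proof of [10, Theorem 1]. Both conditions are immediate for imitative protocols. They are also immediate for pairwise comparison protocols, for which $\rho_{uv}>0$ exactly when $F_v>F_u$.

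An excess payoff protocol has $\rho_{uv}=\tau_v(\hat F)$, where $\hat F$ is the vector of payoffs minus their average, $\tau$ is Lipschitz, and $\tau(\hat F)^\top\hat F>0$ whenever $\hat F$ has a positive entry. Condition 2 follows from $F^\top V=|\sigma|\,\tau(\hat F)^\top\hat F$. Taking $\hat F=t^2e_k-te_v$ with $k\ne v$ and $t\downarrow0$ gives $\tau(0)=0$, which yields condition 1. Sums of responsive protocols are responsive as well.

## III. Dominance

**Definition 3 (Dominance).** A policy $v$ *strictly dominates* a policy $u$ of the same class if $F^s_v(\mu)>F^s_u(\mu)$ for every state $s$ and every $\mu\in X$. In *iterated deletion*, each round removes all policies that are strictly dominated when $\mu$ is restricted to the policies that remain. A game is *dominance solvable* if one policy per class survives.

An MSNE is a stationary distribution in which every player uses a policy that is optimal from their current state. No deleted policy is used in an MSNE. A dominance solvable game therefore has a unique MSNE.

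Let $x_u:=\sum_s\mu[s,u]/m$ be the share of its class that uses $u$. The classical elimination result extends to dynamic games when the two policies move their users in the same way.

**Proposition 1.** *Let $u$ and $v$ be policies with the same transition probabilities, in a class with an imitative protocol. Suppose that along an interior trajectory, $F^s_v\ge F^s_u+\delta$ for some $\delta>0$, all $s$ and all large $t$. Then $x_u(t)\to0$ exponentially.*

*In particular, if all classes are imitative and no transition depends on the action, every policy removed by iterated deletion vanishes along every interior trajectory.*

*Proof.* See Appendix A. ∎

The remaining results concern games with three classes. Class 1 is the class of interest. Classes 2 and 3 are *auxiliary*, and each has one state and two actions. From now on, **the discount factor, the class masses, the decision rates and responsive protocols for the auxiliary classes are arbitrary and fixed.**

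The auxiliary classes only generate oscillating payoffs. If class 1 had a single state and an imitative protocol, no oscillation could protect its dominated policies, by Proposition 1.

## IV. Survival of Dominated Policies

**Theorem 1.** *Let class 1 use a responsive protocol on $n\ge3$ policies, and let $\varepsilon\in(0,1)$. There is a game in which class 1 has two states and $n$ policies, such that:*

1. *the game is dominance solvable in two rounds;*
2. *for a strictly dominated policy $d$ of class 1 and a nonempty open set of interior initial conditions, $x_d(t)\ge1-\varepsilon$ for all $t\ge0$.*

*Proof.* See Appendix C. ∎

In this construction the margin of dominance is small, and most users of $d$ are waiting in a state that offers no choice.

The numbers of policies and states are optimal. With two policies, pairwise comparison protocols eliminate a dominated policy. With one state, imitative protocols do. Continuity cannot be dropped either, since a protocol that switches at unit rate to an exact best response never selects a dominated policy.

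> The guarantee is restored if players use a score that does not depend on their current state, together with role models drawn from the whole class. Let $W_u:=\sum_sF^s_u$ and use the switch rates $x_v[W_v-W_u]_+$. Then $\frac{d}{dt}\log(x_u/x_v)=W_u-W_v$, so dominated policies vanish along interior trajectories. Drawing role models from the whole class is not sufficient by itself, as noted at the end of Appendix C.

## V. Imitative Dynamics

### A. Extinction of all undominated policies

For imitation, the conclusion can be made exact, and global in the initial condition of class 1.

**Theorem 2.** *Let class 1 use an imitative protocol on $n\ge4$ policies, and let $\varepsilon\in(0,1)$. There is a game in which class 1 has two states and $n$ policies, exactly two of which, $a$ and $b$, are strictly dominated, and the following hold.*

1. *There is a set $\mathcal Y$ of distributions of the auxiliary classes, of measure at least $1-\varepsilon$, with this property. If these classes start in $\mathcal Y$ and $x_a(0)x_b(0)>0$, then $x_a(t)+x_b(t)\to1$ exponentially.*
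2. *For the replicator protocol and any $\varrho\in(0,1/2)$, the game can be chosen so that, from the only state offering a choice, the undominated payoffs range over an interval $[0,\lambda]$ and the margin of dominance is $\varrho\lambda$.*
3. *The rewards can be modified so that the game is dominance solvable, $a$ and $b$ remain the only strictly dominated policies of class 1, and $x_a(t)+x_b(t)\to1$ from a subset of $X$ of measure at least $1-2\varepsilon$.*

*Proof.* See Appendix D. ∎

Thus arbitrarily small groups of players using dominated policies can displace everyone else in their class. In the third statement, the policy of the unique MSNE goes extinct from most initial conditions.

### B. Kernels for which dominance fails

We now fix the kernel of class 1 and choose only the rewards. Let $u$ and $v$ differ at a single state $s_0$. Define

$$\gamma(s):=\mathbb E_s[\beta^{\tau}]\in(0,1],$$

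where $\tau\ge0$ is the number of steps needed to reach $s_0$. This function is the same under $u$ and $v$. It is the factor by which a payoff difference at $s_0$ is discounted when seen from $s$.

Let $(S_t)$ be the stationary continuous-time state process of a player who keeps one policy. We call $u$ and $v$ *distinguishable* if the process $(\gamma(S_t))_{t\ge0}$ has different laws under them.

**Theorem 3.** *Let class 1 use the replicator protocol and have any kernel satisfying Assumption 1. Suppose that $s_0$ has at least three actions, and that $u$ and $v$ differ only at $s_0$ and are distinguishable. Then there are rewards for which one of $u,v$ strictly dominates the other and, from a nonempty open set of interior initial conditions, the dominating policy goes extinct while the share of the dominated one stays bounded away from zero.*

*Proof.* See Appendix E. ∎

**Corollary 3.1.** *Let class 1 use the replicator protocol and have at least two states. Let $u$ and $v$ differ only at a state $s_0$ with at least three actions.*

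1. *Suppose that $\gamma$ is injective, as it is when there are two states. Strict dominance between $u$ and $v$ implies elimination of the dominated policy, for all rewards and interior initial conditions, if and only if $\phi(\cdot|s_0,u(s_0))=\phi(\cdot|s_0,v(s_0))$.*
2. *The conclusion of Theorem 3 holds for almost every kernel.*

*Proof.* If $\gamma$ is injective, the law of $\gamma(S_t)$ determines the generator of $S_t$. The first statement then follows from Proposition 1 and Theorem 3.

In general, $\gamma$ equals one only at $s_0$. The sojourns of $\gamma(S_t)$ at this value are exponential with rate $R(1-\phi(s_0|s_0,u(s_0)))$ under $u$, and likewise under $v$. For almost every kernel these two rates differ and all transition probabilities are positive. ∎

## VI. Illustrative Example

The game of Theorem 2 with $n=4$ can be read as a variant of the medium access example in [10]. A terminal chooses one of two channels, and either an efficient or a wasteful transmission mode. Other traffic makes the channels good in alternation, for periods of length $T$. The good channel is worth $\lambda$ more than the bad one, and the wasteful mode lowers the payoff by $\delta$. The wasteful mode also drains the battery occasionally, which forces a long recharge.

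The mechanism is as follows. A recharging terminal discounts its next transmission heavily, so it sees almost no difference between policies and rarely revises. Each wasteful policy therefore keeps a reserve of users while its channel is bad, and spreads quickly when the channel becomes good.

An efficient policy has almost no reserve. Under the replicator protocol, its logarithmic share gains about $\delta T$ in a good period and loses about $(\lambda-\delta)T$ in a bad one. This explains the condition $\delta<\lambda/2$ in Theorem 2.

## VII. Conclusion

When players compare discounted payoffs from their current state, every responsive protocol on at least three policies lets a strictly dominated policy take over a class in some dominance solvable game. Imitation can even eliminate all undominated policies. For the replicator protocol, under the conditions of Corollary 3.1, dominance between two actions is always respected exactly when they have the same transitions.

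We have not determined whether Theorem 1 holds for games with a single class. Nor have we determined whether Theorem 3 extends to kernels with at most two actions in each state.

## Appendix

We measure the masses of the class under study in units of its total mass, so that $x_u=\sum_s\mu[s,u]$.

### A. Proof of Proposition 1

Interior trajectories remain interior because all rates are bounded. The continuous functions $g_{kv}-g_{ku}$ are positive when $F_v\ge F_u+\delta$, and payoffs are bounded. By compactness and (2), there is $c>0$ such that $G^s_v\ge G^s_u+c$ for all $s$ and all large $t$.

Hence $e^{ct}\mu[\cdot,u]$ is eventually a subsolution of the linear system solved by $\mu[\cdot,v]$. That system has nonnegative off-diagonal coefficients, so comparison gives $\mu[\cdot,u](t)\le Ce^{-ct}\mu[\cdot,v](t)$.

For the last claim, argue by induction on the rounds. Once the policies deleted earlier vanish, $\mu(t)$ approaches the compact set of distributions supported on the remaining ones. The next dominance inequalities then hold with a uniform margin for large $t$. ∎

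### B. Auxiliary constructions

The first lemma lets the auxiliary classes replay any signal. Denote their joint distribution by $y$.

**Lemma 1.** *For every $\varepsilon>0$ there are a set $\mathcal Y$ of measure at least $1-\varepsilon$, a nonempty open set $\mathcal Y_0\subset\mathcal Y$, and $T_0>0$ with the following property.*

*Let $T\ge T_0$, and let $\psi:[0,T]\to\mathbb R^k$ be Lipschitz and vanish at both endpoints. There are Lipschitz rewards for the auxiliary classes, depending only on $y$, and a Lipschitz map $\Psi(y)$ with values in $\{\alpha\psi(t):\alpha\in[0,1],\ t\in[0,T]\}$, such that:*

- *if $y(0)\in\mathcal Y_0$, then $\Psi(y(t))$ alternates forever between a pause of length at most $T_0$, on which it is zero, and an exact copy of $\psi$;*
- *if $y(0)\in\mathcal Y$, the same holds after a finite time.*

*Proof.* Describe each auxiliary class by a coordinate $y_i\in[-3,3]$, $i=1,2$, which is an increasing diffeomorphic function of the mass on its first action. Choose it so that $1\le|y_i|\le2$ outside a set of measure $\varepsilon/2$. Let $\mathcal Y:=\{1\le\|y\|_\infty\le2\}$.

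Give the two actions the payoffs $[\lambda_i]_+$ and $[-\lambda_i]_+$, with $|\lambda_i|\le1$. The rewards are $1-\beta$ times these payoffs. By responsiveness, $\dot y_i$ is a Lipschitz function of $(y_i,\lambda_i)$ with the sign of $\lambda_i$ when $|y_i|<3$. Set

$$U(y_1,y_2):=\big[\min\{1,\ y_1,\ 2y_1+y_2-1,\ 2-y_2\}\big]_+,$$

$$\lambda_1:=U(-y_2,y_1)-U(y_2,-y_1),\qquad\lambda_2:=\ell(y_2)U(y_1,y_2)-U(-y_1,-y_2).$$

Here $\ell$ is Lipschitz, takes values in $(0,1]$, and equals one outside $(0,1)$. The resulting sign pattern is symmetric under quarter turns.

On the edge $y_1=1$, $|y_2|\le1$, we have $\lambda_1\ge0$. On the edge $y_1=2$ we have $\lambda_1\le0$. By symmetry, $\mathcal Y$ is forward invariant.

Since $U(y)>0$ forces $y_1>0$, both $y_1\dot y_2$ and $-y_2\dot y_1$ are nonnegative. Their sum is positive wherever one of the four values of $U$ above is positive. This holds throughout $\mathcal Y$. By symmetry it suffices to consider $y_1\ge1$, where $U(y)>0$ except in two cases:

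- $y_2=2$, in which case $U(y_2,-y_1)>0$;
- $2y_1+y_2\le1$, in which case $y_2\le-1$, $y_1\le3/2$ and $U(-y_2,y_1)>0$.

So trajectories in $\mathcal Y$ rotate forever. In the corridor $\mathcal C:=[1,2]\times[0,1]$ we have $\lambda_1=0$ and $\lambda_2=\ell(y_2)$. Each revolution therefore crosses $\mathcal C$ from bottom to top according to the same scalar equation. On $\mathcal Y\setminus\mathcal C$ the dynamics do not depend on $\ell$, so the time between crossings is bounded independently of $\ell$.

Let $T_0$ exceed both this bound and the crossing time for $\ell\equiv1$. Lowering $\ell$ continuously toward zero on $[1/3,2/3]$ sends the crossing time to infinity, so we can make it equal to $T$.

Let $t(y_2)$ be the time needed to reach height $y_2$ in $\mathcal C$. Define $\Psi(y):=\min\{1,[y_1]_+\}\,\psi(t(y_2))$ for $0\le y_2\le1$, and $\Psi(y):=0$ otherwise. Take $\mathcal Y_0$ to be the interior of $\mathcal Y\setminus\mathcal C$. ∎

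*Two-state games.* In Theorems 1 and 2, class 1 has states $0$ and $1$. State $0$ has $n$ actions, which we identify with the policies. Action $j$ leads to state $1$ with probability $p_j>0$. State $1$ has a single action, which pays zero and leads to state $0$ with probability $q>0$. Put

$$\gamma:=\frac{\beta q}{1-\beta+\beta q}\le\frac{\beta q}{1-\beta}.$$

Given a Lipschitz function $f$ of the state-action distribution, give action $j$ the reward $(1-\beta+\beta p_j(1-\gamma))f_j$. The policy evaluation equations yield $F^0=f$ and $F^1=\gamma f$. Thus (1) becomes

$$\begin{aligned}\dot\mu[0,j]&=R\big(q\mu[1,j]-p_j\mu[0,j]\big)+V_j(f,\mu[0,\cdot]),\\ \dot\mu[1,j]&=R\big(p_j\mu[0,j]-q\mu[1,j]\big)+V_j(\gamma f,\mu[1,\cdot]).\end{aligned}\tag{3}$$

**Lemma 2.** *In a two-state game, suppose that each policy in a set $D$ is strictly dominated by a policy outside $D$. For every $\zeta>0$, the rewards can be changed on $\{\mu[0,D]<\zeta\}$ alone, so that these dominance relations persist and the game is dominance solvable in two rounds. Moreover, there is $K>0$ such that every trajectory of the original game satisfies*

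$$\inf_t\mu[0,D](t)\ge\min\Big\{\mu[0,D](0),\ \tfrac1K\inf_tx[D](t)\Big\}.\tag{4}$$

*Proof.* Let $\chi:=\min\{1,\mu[0,D]/\zeta\}$, which is a function of the state-action distribution. In each class, replace the payoff vector $f$ by $\chi f+(1-\chi)f^\circ$. Here $f^\circ$ is constant with distinct entries, and in class 1 its lowest entries are those in $D$.

The first round deletes $D$ and keeps the maximizers of $f^\circ$. After that $\chi=0$, so the second round leaves only these maximizers.

Since the switch rates are bounded, (3) gives $\dot\mu[0,D]\ge Rq\,(x[D]-K\mu[0,D])$ for some $K$. This implies (4). ∎

### C. Proof of Theorem 1

Let $\varphi^t_B$ be the flow of the static system $\dot\sigma=V(\mathbf 1_B,\sigma)$. It conserves $|\sigma|$ and has two further properties.

- **(P1)** $\varphi_B^t(\sigma)_j\ge e^{-Lt}\sigma_j$, where $L$ bounds the total switch rate.
- **(P2)** For each $c>0$, the mass outside $B$ tends to zero as $t\to\infty$, uniformly on $\{\sigma[B]\ge c\}$.

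For (P2), note that $\sigma[B]$ is nondecreasing. By responsiveness, its derivative has a positive minimum on each compact set $\{\sigma[B]\ge c,\ |\sigma|-\sigma[B]\ge c'\}$ with $c'>0$.

For $\theta\in(0,1]^n$, define the *pulse map* on the policy simplex by

$$\Phi_B^t(x):=x-\theta x+\varphi^t_B(\theta x).$$

It exposes a fraction $\theta_j$ of the users of $j$ to revision and shelters the others. In particular, $\Phi^t_B(x)_j\ge(1-\theta_j)x_j$.

**Lemma 3.** *Suppose that $\Phi=\Phi^{t_k}_{B_k}\circ\dots\circ\Phi^{t_1}_{B_1}$ maps a nonempty compact set $\mathcal K$ into its interior relative to the simplex. Let $d\ne d'$ be policies such that $\theta_d<1$ and every $B_i$ containing $d$ contains $d'$. For every $\varepsilon'>0$ there is a two-state game in which $d'$ strictly dominates $d$ and*

$$x_d(t)\ge(1-\theta_d)^k\min_{x\in\mathcal K}x_d-\varepsilon'\qquad\text{for all }t\ge0,$$

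*whenever $x(0)\in\mathcal K$ and $y(0)\in\mathcal Y_0$.*

*Proof.* By continuity and compactness, we may slightly lower the entries of $\theta$ that equal one. Set $p_j:=q(1-\theta_j)/\theta_j$, with $q$ small. Drive (3) by the following signal: for $i=1,\dots,k$, let $f=0$ for a time $q^{-2}$, and then $f=\mathbf 1_{B_i}$ for a time $t_i$.

While $f=0$, there are no net revision flows. Hence $x$ is constant, and $\mu[0,\cdot]-\theta x$ decays at rate at least $Rq$. Each pulse therefore starts with $\mu[0,\cdot]=\theta x+O(e^{-R/q})$.

During a pulse, the transition terms in (3) and $V(\gamma f,\cdot)$ are $O(q)$. As $q\to0$, state $1$ freezes and state $0$ follows $\varphi_{B_i}$. So the final policy distribution converges to $\Phi(x(0))$, uniformly in $\mu(0)$. Also, state $1$ retains a mass $(1-\theta_d)x_d-o(1)$ of policy $d$ throughout each pulse, where $x_d$ is the share at the start of that pulse.

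Fix $q$ so small that the signal lasts at least $T_0$ and, for all $x(0)\in\mathcal K$:

- the final policy distribution lies in a fixed compact subset of the interior of $\mathcal K$;
- the claimed bound holds throughout the signal with $\varepsilon'/2$ in place of $\varepsilon'$.

A preceding pause leaves $x$ unchanged and does not affect these statements.

Multiply each pulse by a trapezoidal function with short ramps to obtain a Lipschitz signal $\psi$. Apply Lemma 1 and set $f:=\Psi(y)-\delta e_d$. Then $f_{d'}\ge f_d+\delta$ everywhere. For short enough ramps and small enough $\delta>0$, Grönwall's inequality shows that a pause followed by the signal still returns $x$ to $\mathcal K$ and respects the claimed bound. Induction over the repetitions completes the proof. ∎

Fix two policies $u\neq w$, and let $B$ consist of all policies except $w$. Let $\mathcal E$ be the set of $\sigma$ with support exactly $\{u,w\}$ and $|\sigma|\le\varepsilon/4$. We distinguish whether the protocol introduces a third policy on $\mathcal E$. The answer determines which policy is made dominated.

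**Case 1: $V_j(\mathbf 1_B,\sigma)=0$ for all $\sigma\in\mathcal E$ and $j\notin\{u,w\}$.**

By uniqueness of solutions and (P1), $\mathcal E$ is forward invariant under $\varphi_B$. Let $\vartheta:=\varepsilon/12$. Set $\theta_u=\vartheta$ and $\theta_j=1$ otherwise, and define

$$\mathcal K_\zeta:=\{x:\ \vartheta/2\le x_w\le2\vartheta,\ \ x_u+x_w\ge1-\zeta\}.$$

For $x\in\mathcal K_0$ we have $\theta x\in\mathcal E$. By (P2), there is $t_1$ such that $\Phi^{t_1}_B(x)_u>1-\vartheta/2$ on $\mathcal K_0$. By continuity, the same holds on $\mathcal K:=\mathcal K_\zeta$ for some $\zeta\in(0,\vartheta)$.

By (P1), $x_w$ is bounded away from zero on $\Phi_B^{t_1}(\mathcal K)$. By (P2), uniformly on this set,

$$\Phi^{t_2}_{\{w\}}(x)\longrightarrow(1-\vartheta)x_u\,e_u+\big(1-(1-\vartheta)x_u\big)e_w\qquad(t_2\to\infty).$$

The $w$-entry of the limit lies in $[\vartheta,3\vartheta/2]$. So for large $t_2$, the map $\Phi^{t_2}_{\{w\}}\circ\Phi^{t_1}_B$ sends $\mathcal K$ into its interior. Lemma 3 applies with $d=u$ and any $d'\notin\{u,w\}$, and

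$$(1-\vartheta)^2\min_{\mathcal K}x_u\ge1-5\vartheta>1-\varepsilon.$$

**Case 2: $V_j(\mathbf 1_B,\sigma^*)>0$ for some $\sigma^*\in\mathcal E$ and $j\notin\{u,w\}$.**

This is the only alternative, because the net flow into an absent policy is nonnegative.

Choose $0<\alpha<\min\{1/2,\sigma^*_u/\sigma^*_w\}$. Let $\sigma^0\in\mathcal E$ satisfy $|\sigma^0|=|\sigma^*|$ and $\sigma^0_u=\alpha\sigma^0_w$. If $\varphi^t_B(\sigma^0)$ stayed in $\mathcal E$ forever, (P2) would force it through $\sigma^*$, where it leaves $\mathcal E$. Hence there are $t_2>0$ and $v\notin\{u,w\}$ such that

$$c_0:=\varphi^{t_2}_B(\sigma^0)_v>0.$$

Put $m:=\sigma^0_w/(1-\alpha)\le\varepsilon/2$. Set $\theta_u=1-\alpha$, $\theta_v=\vartheta$, and $\theta_j=1$ otherwise. The number $\vartheta<\min\{m/2,\varepsilon/12\}$ will be taken small in terms of the quantities already fixed. Note that $|\theta x|\ge\vartheta$ for every $x$.

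Given $\vartheta$, make the following choices in order.

1. By (P2), choose $t_3$ so that $\varphi^{t_3}_{\{u\}}(\theta x)$ has mass less than $\vartheta/2$ outside $u$ whenever $x_u\ge\alpha^2\vartheta/4$.
2. Set $\zeta:=\vartheta e^{-L(t_2+t_3)}/4$.
3. By (P2), choose $t_1$ so that $\varphi^{t_1}_{\{w\}}(\theta x)$ has mass less than $\vartheta/2$ outside $w$ whenever $x_w\ge\zeta$.

Let $\Phi:=\Phi^{t_3}_{\{u\}}\circ\Phi^{t_2}_B\circ\Phi^{t_1}_{\{w\}}$, and consider the nonempty compact set

$$\mathcal K:=\{x:\ x_u\ge\vartheta/4,\ \ x_u+x_v\ge1-\vartheta,\ \ x_w\ge\zeta,\ \ x_v\ge1-m\}.$$

For $x\in\mathcal K$, we check that $\Phi(x)$ satisfies all four inequalities strictly.

After two pulses, the share of $u$ is at least $\alpha^2\vartheta/4$. The third pulse therefore leaves more than $\vartheta/2$ on $u$, and less than $\vartheta/2$ outside $\{u,v\}$. This gives the first two inequalities.

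The first pulse leaves more than $\vartheta/2$ on $w$. By (P1), the final share of $w$ exceeds $2\zeta$, which gives the third.

Each pulse lowers $x_v$ by at most $\vartheta$, so the fourth inequality is strict if $x_v>1-m+3\vartheta$. Otherwise $x=me_u+(1-m)e_v+O(\vartheta)$, and the first pulse leads to

$$x'=\alpha m\,e_u+(1-m)e_v+(1-\alpha)m\,e_w+O(\vartheta).$$

Thus $\theta x'=\sigma^0+O(\vartheta)$, and the second pulse raises the share of $v$ by $c_0-O(\vartheta)$. The implied constants depend on $t_2$ and the protocol, but not on $\vartheta$, $t_1$ or $t_3$. For small $\vartheta$, this gain exceeds the loss of at most $2\vartheta$ in the other two pulses.

Lemma 3 now applies with $d=v$ and $d'=u$, and

$$(1-\vartheta)^3\min_{\mathcal K}x_v\ge1-m-3\vartheta>1-\varepsilon.$$

**End of the proof.** In both cases, Lemma 3 with small $\varepsilon'$ gives $x_d(t)\ge1-\varepsilon$ for all $t$, from a nonempty open set of interior initial conditions. Shrink this set so that $\mu[0,d](0)$ is bounded away from zero on it. By (4), $\mu[0,d](t)$ then has a uniform positive lower bound. Lemma 2 with $D=\{d\}$ makes the game dominance solvable without changing these trajectories. ∎

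*Remark.* Consider the class-wide imitation rates $x_v[F^s_v-F^s_u]_+$. The flow in state $0$ during a pulse now also depends on the frozen masses in state $1$. It still satisfies (P1) and (P2), and it never introduces a policy that is absent from the class. The proofs of Lemma 3 and Case 1 therefore apply to these rates too.

### D. Proof of Theorem 2

*The game.* Since $g_{kj}(0,\sigma)=0$, there is $L$ with $|G_j|\le L\|F\|_\infty$. Fix $\lambda\in(0,1]$ such that $L\lambda\beta/(1-\beta)\le R/2$. In any two-state game with $\|f\|_\infty\le\lambda$, we then have

$$|G^0_j|\le L\lambda,\qquad|G^1_j|\le Rq/2.\tag{5}$$

Partition the policies into sets $A\ni a$ and $B\ni b$, each with at least two elements, and let $D:=\{a,b\}$. For small $\delta\in(0,\lambda)$ there are $0\le\kappa_1<\kappa_2$ such that, at $f=\lambda\mathbf 1_A-\delta\mathbf 1_D$ and for every $\sigma\ne0$,

$$G_j-G_a\le\kappa_1\quad(j\in A),\qquad G_j-G_a\le-\kappa_2\quad(j\in B).\tag{6}$$

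The same holds with $(A,a)$ and $(B,b)$ interchanged. Indeed, at $\delta=0$ this follows with $\kappa_1=0$ from monotonicity and compactness, and the net rates are Lipschitz. For the replicator protocol we can take $\kappa_1=\delta$ and $\kappa_2=\lambda-\delta$, so any $\delta<\lambda/2$ is allowed.

Put $\kappa:=\kappa_2-\kappa_1$. By (2) and (6), at these payoffs

$$G_a\ge\kappa/2\quad\text{whenever }\sigma[A]\le|\sigma|/2.\tag{7}$$

Let $\psi$ equal $\lambda\mathbf 1_A$ on an interval $I_A$ of length $T$, and then $\lambda\mathbf 1_B$ on an interval $I_B$ of length $T$. Use linear ramps of unit length before, between and after them. Apply Lemma 1 and set

$$f:=\Psi(y)-\delta\mathbf 1_D,\qquad q=p_a=p_b=1/T,\qquad p_j=p\le q\quad(j\notin D).$$

Policies $a$ and $b$ are strictly dominated, with margin $\delta$ from state $0$. Every other policy is optimal on $I_A$ or on $I_B$, and is therefore undominated.

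We choose $T$ large and then $p$ small. The positive constants $c,C$ below are independent of both.

*Estimates over one cycle.* A cycle is one copy of $\psi$ followed by a pause. Unprimed and primed quantities refer to its beginning and end. Put

$$\pi:=x_ax_b,\qquad M:=\pi'/\pi,\qquad\Gamma_a:=\int_{I_A}G^0_a\,dt,\qquad\Gamma_b:=\int_{I_B}G^0_b\,dt.$$

Each vector $\mu[\cdot,j]$ solves a linear system with nonnegative off-diagonal coefficients. Its mass can therefore be bounded below by following only part of it. For $j\in D$, equations (3) and (5) give these factors:

- a unit of time carries at least a fraction $c/T$ of the mass to either prescribed state;
- remaining in state $1$ for at most one cycle multiplies mass by at least $c$;
- remaining in state $0$ during the interval favoring $j$ multiplies mass by $e^{\Gamma_j-R}$.

Follow either the mass that stays in state $1$, or the mass that spends the favorable interval in state $0$ and the unfavorable one in state $1$. This gives

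$$M\ge cT^{-4}\exp\big([\Gamma_a]_++[\Gamma_b]_+\big).\tag{8}$$

Let $h$ and $z$ be the total masses of the undominated policies in states $0$ and $1$, respectively. For $j\notin D$, (6) gives

$$\int_{\text{cycle}}G^0_j\,dt\le\Gamma_a+\Gamma_b-\kappa T+C.$$

Also, (5) gives $\dot z\le-Rqz/2+Rph$. By variation of constants and (8), for all large $T$,

$$h'\le\tfrac14Mh+E(z+ph),\qquad z'\le e^{-R}z+Ep(h+z).\tag{9}$$

The factor $1/4$ bounds a quantity of the form $CT^4e^{-\kappa T}$. The constant $E=e^{CT}$ is chosen to bound also the growth factor of any $x_j$ within a cycle.

Fix $T$ so large that, in addition, $2T+3\ge T_0$ and $m_*:=cT^{-4}$, with $c$ as in (8), satisfies $m_*e^{\kappa T/2}\ge8$.

*Persistence of $a$ and $b$.* Let $\varepsilon_1:=1/(18E)$ and $\varepsilon_2:=m_*\varepsilon_1/8$. The total mass $m_0$ in state $0$ satisfies $\dot m_0\ge Rq(1-2m_0)$, and $\limsup z\le2pT$. So for small $p$, every trajectory under consideration eventually satisfies

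$$m_0\ge1/3,\qquad z\le\varepsilon_1,\qquad E(z+ph)\le\varepsilon_2.$$

Consider only later cycles. We claim that

$$h\le\varepsilon_1\ \text{ and }\ \pi\le\varepsilon_1^2\quad\Longrightarrow\quad M\ge8.\tag{10}$$

Indeed, one of $x_a,x_b$, say $x_a$, is at most $\varepsilon_1$. The mass on $A$ then stays at most $3E\varepsilon_1=1/6$ during the cycle. By (7), $\Gamma_a\ge\kappa T/2$, and (8) gives the claim.

Set $H:=h+\varepsilon_2$. By (9),

$$\frac{H'}{\pi'}\le\frac{H}{4\pi}+\frac{2\varepsilon_2}{M\pi}.$$

Since $M\ge m_*$, the last term is at most $\varepsilon_1/(4\pi)$. It is at most $H/(4\pi)$ if $h>\varepsilon_1$, and also if $M\ge8$. In the remaining case, (10) gives $\pi>\varepsilon_1^2$, so it is at most $1/(4\varepsilon_1)$. In all cases,

$$\frac{H'}{\pi'}\le\frac{H}{2\pi}+\frac1{4\varepsilon_1}.$$

Eventually $H/\pi\le1/\varepsilon_1$. Hence $\pi\ge\pi_*:=\varepsilon_1\varepsilon_2$ at the start of all late cycles, and this bound is independent of $p$.

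*Extinction of the other policies.* Put $\xi:=h/\pi\ge h$. For late cycles, (9) gives

$$\xi'\le\tfrac14\xi+\frac E{\pi_*}(z+p\xi),\qquad z'\le e^{-R}z+Ep(\xi+z).$$

At $p=0$ the coefficient matrix is triangular, with diagonal entries $1/4$ and $e^{-R}$. Its spectral radius is therefore less than one for small $p>0$. Thus $h+z$ decays exponentially, which proves statements 1 and 2.

By (4), $\inf_t\mu[0,D](t)>0$ for every interior initial condition with $y(0)\in\mathcal Y$. For small $\zeta$, this infimum is at least $\zeta$ on a set of such initial conditions of measure at least $1-2\varepsilon$. Lemma 2 leaves these trajectories unchanged. Each policy outside $D$ is still optimal at some distribution where the rewards were not modified. This proves statement 3. ∎

### E. Proof of Theorem 3

*A signal that separates the policies.* For each policy $j$, let $Q_j$ be the generator acting on state distributions, and let $\eta_j$ be its stationary distribution. For $j\in\{u,v\}$, consider

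$$\dot\xi=Q_j\xi+\psi(t)\operatorname{diag}(\gamma)\,\xi.\tag{11}$$

We construct a scalar signal $\psi$ that multiplies the mass of every nonnegative initial vector by at least $e$ for $j=u$, and by at most $e^{-1}$ for $j=v$. This may require interchanging the names of $u$ and $v$.

Bounded random vectors are determined in law by their moment generating functions. Distinguishability therefore gives times $t_1<\dots<t_k$ and real numbers $\alpha_i$ for which

$$L_j:=\log\mathbb E_j\exp\sum_i\alpha_i\gamma(S_{t_i})$$

differs between the two policies. Name them so that $L_u>L_v$.

Form a block consisting of a long interval with $\psi=0$, followed by narrow tent-shaped pulses with integrals $\alpha_i$ at relative times $t_i$. As its width tends to zero, such a pulse acts in (11) as $\operatorname{diag}(e^{\alpha_i\gamma})$. As the initial interval lengthens and the pulses narrow, the mass multiplier of the block converges to $e^{L_j}$. The convergence is uniform over nonzero nonnegative initial vectors.

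A block with a single pulse of integral $\alpha$ has limiting logarithmic multiplier

$$\ell_j(\alpha):=\log\sum_s\eta_j(s)e^{\alpha\gamma(s)}.$$

Since $\gamma>0$, the function $\ell_u$ maps onto $\mathbb R$. Moreover,

$$|\ell_u-\ell_v|\le C_0:=\max_s|\log(\eta_u(s)/\eta_v(s))|.$$

Choose an integer $N$ with $N(L_u-L_v)\ge C_0+4$, and then $\alpha$ with $NL_u+\ell_u(\alpha)=2$. It follows that $NL_v+\ell_v(\alpha)\le-2$.

Concatenate $N$ blocks of the first kind and one of the second, with sufficiently long intervals and narrow pulses. This gives the required Lipschitz signal, of length $T\ge T_0$. A preceding pause conserves mass and does not affect the bounds. Apply Lemma 1 to this signal. In this proof, a cycle is a pause followed by the signal.

*The rewards.* Let $w$ use a third action at $s_0$ and agree with $u$ elsewhere. For small $\delta,\varepsilon\in(0,1)$, put

$$\chi:=\min\big\{1,\big[\mu_{\mathcal S\times\mathcal A}[s_0,u(s_0)]/\varepsilon-1\big]_+\big\},$$

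$$f_w:=0,\qquad f_u:=\Psi(y)-(1+\|\psi\|_\infty)\chi,\qquad f_v:=f_u+\delta.$$

Give zero reward to the action $u(s)$ at each $s\ne s_0$. For $j\in\{u,v,w\}$, give the action $j(s_0)$ the reward

$$\Big(1-\beta\sum_s\phi(s|s_0,j(s_0))\gamma(s)\Big)f_j.$$

The policy evaluation equations yield $F^s_j=\gamma(s)f_j$. Hence $v$ strictly dominates $u$.

Give all remaining actions a constant negative reward. By irreducibility, it can be chosen so that every other policy has payoff at most $-1$ from every state. All payoffs are then bounded independently of $\delta$ and $\varepsilon$.

*The trajectories.* Consider the nonempty open set defined by

$$y\in\mathcal Y_0,\qquad x_j<\varepsilon\ \ (j\ne w),\qquad\mu[s,j]>\tfrac12\eta_j(s)x_j\ \ \text{for all }s,j.$$

There is $\kappa\in(0,1)$, independent of $\delta$ and $\varepsilon$, such that $\mu[s,j](t)\ge\kappa x_j(t)$ along all trajectories from this set. For $t\ge1$, this follows from the bounded growth rates and the positivity of $e^{Q_j}$. For $t\le1$, it follows from the bounded growth rates and the initial condition.

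Let $\omega:=1-x_w$. While $\omega\le1/2$, each state has mass at least $\kappa/2$. Since $F^s_w=0$, this gives $|\bar F^s|\le C_1\omega$, with $C_1$ independent of $\delta$ and $\varepsilon$. Fix $\delta$ and $\omega_0\in(0,1/2]$ so small that

$$(\delta+C_1\omega_0)(T+T_0)\le\tfrac12,\qquad C_1\omega_0\le\tfrac12\min_s\gamma(s).$$

As long as $\omega\le\omega_0$, three estimates hold.

- Every policy outside $\{u,v,w\}$ has growth rate at most $-1/2$.
- We have $G^s_v\le\gamma(s)\Psi(y)+\delta+C_1\omega_0$. By comparison with (11), each cycle multiplies $x_v$ by at most $e^{-1/2}$. Thus $x_v(t)\le C\varepsilon e^{-ct}$, with $C,c>0$ independent of $\varepsilon$.
- If $x_u\ge2\varepsilon/\kappa$, then $\chi=1$ and $G^s_u\le-\gamma(s)/2$. Thus $x_u(t)\le2\varepsilon/\kappa$.

For small $\varepsilon$, these estimates prevent $\omega$ from reaching $\omega_0$, so they hold forever. All policies except $u$ and $w$ go extinct.

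Finally, let $E$ bound the factor by which $x_u$ can grow or shrink within a cycle. Eventually the policies outside $\{u,w\}$ have total mass below $\varepsilon/2$. If a later cycle starts with $x_u\le\varepsilon/(2E)$, then $\chi=0$ throughout it. Comparison with (11) shows that this cycle multiplies $x_u$ by at least $e^{1/2}$. Any other later cycle ends with $x_u\ge\varepsilon/(2E^2)$. Therefore $\inf_tx_u(t)>0$. ∎
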